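# Ridge Regression: Structure Beyond Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask two questions about ridge regression when the dimension is comparable to the sample size. What is the law of the whole coefficient vector, and how does it depend on the distribution of the features? We construct an explicit random vector that can be coupled to *equal* the estimator with probability tending to one. This holds for every bounded signal and for features with eight moments, provided that $p/n$ stays below one or the features satisfy Doeblin's condition. In general the law is not universal. The fourth cumulant of the features changes the variances in the directions where the bias is concentrated, and the third cumulant skews all coordinates at once. As a consequence, we obtain a necessary and sufficient condition for a design to behave like a Gaussian one.

## 1 Introduction

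Liu and Dobriban (2020) showed that the ridge estimator is equivalent to a linear function of the true parameter plus a scaled Gaussian vector. Their theorem allows any bounded signal and any design with iid entries having $8+c$ moments. The equivalence, however, is tested against one bounded linear functional at a time. Such a functional sends the noise term to zero, so only the signal term is identified. They note that quadratic functionals are already out of reach.

This paper gives a representation in total variation, which applies to all measurable statistics simultaneously. The signal remains arbitrary. This is the main difficulty, because for a sparse signal, say, the design cannot be replaced by a Gaussian one. We find the two corrections that appear and prove that there are no others.

The proof compares a non-Gaussian design with a Gaussian design whose signal is randomly perturbed. When the fourth cumulant is negative, the required perturbation would have negative variance. We therefore perturb both models and deconvolve at the end.

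The closest earlier result is that of Han and Xu (2026), building on Han and Shen (2023). They approximate Lipschitz functions of the estimator by a Gaussian sequence model. For non-Gaussian designs they need sub-Gaussian entries and a signal in a set of nearly full volume. They also treat the ridgeless limit, which we do not. Hastie et al. (2022) and Cheng and Montanari (2024) approximate the risk. Central limit theorems for linear contrasts are proved by Bellec and Zhang (2023), Lam, Dörnemann and Dette (2026), and Louart (2026). Pan and Zhou (2008) found a fourth-cumulant term for individual quadratic forms in the resolvent, and Yaakoubi et al. (2026) study failures of universality for test scores. None of these results determines the joint law of all $p$ coordinates in total variation.

Several of our tools are borrowed. They are Lindeberg's replacement method (see Chatterjee, 2006), integration by parts under Doeblin's condition (Bally and Caramellino, 2019), Le Cam's likelihood ratio expansions, and the Kac–Rice formula. Asgari, Montanari and Saeed (2025) apply the last of these to empirical risk minimization.

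Section 2 states the representation, and Section 3 applies it to universality. All proofs are in the Appendix.

## 2 Ridge regression

Let $Y=X\beta+\varepsilon$, with $X=U\Sigma^{1/2}\in\mathbb R^{n\times p}$ and independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The estimator is
$$\hat\beta=(X^\top X/n+\lambda I)^{-1}X^\top Y/n .$$
The entries of $U$ are iid from a fixed law $P$ with mean zero, unit variance and finite eighth moment. Its third and fourth cumulants are $\kappa_3$ and $\kappa_4\ge-2$. We let $n,p\to\infty$. The deterministic parameters $\Sigma\succ0$, $\beta$ and $\lambda,\sigma>0$ may vary with $n$, subject to
$$\|\Sigma\|,\ |\beta|,\ p/n,\ 1/\lambda,\ \sigma,\ 1/\sigma\ \le K .$$
Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

As in Liu and Dobriban (2020), let $c\in(0,1)$ be the unique solution of
$$1-c=\operatorname{tr}A/n,\qquad A=c\Sigma(c\Sigma+\lambda I)^{-1}.$$
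The matrix $A$ is the signal coefficient derived in their proof. Put
$$B=\Sigma^{-1/2}A,\qquad \mu=-\Sigma^{1/2}(I-A)\beta,\qquad \omega=1-\frac{\operatorname{tr}A^2}{n},\qquad \tau^2=\frac{\sigma^2+|\mu|^2}{\omega}.$$
The normalized bias and noise level are $b=\mu/\tau$ and $\nu=\sigma/\tau$, so that $\nu^2+|b|^2=\omega$. Write $\varsigma=2-|b|^2$. The law $P$ enters only through
$$\Omega=I+\frac{bb^\top}{\varsigma}+\kappa_4\operatorname{diag}(b_j^2),\qquad \gamma=-\kappa_3^2\sum_jb_j^3 .$$
Section A.1 shows that $\Omega$ is positive definite.

Let $Q_k(v)=(v^\top A^kv-\operatorname{tr}A^k)/\sqrt n$. Draw independent $N\sim\mathcal N(0,\Omega)$, $g\sim\mathcal N(0,1/\omega)$ and $Z_0\sim\mathcal N(0,1)$, and define in turn
$$Z_j=N_j+\frac{\gamma(N_j^2-1)}{6\sqrt n},\qquad \tilde V=Z+\frac{gAZ}{\sqrt n},\qquad R=Q_1(\tilde V)+\nu Z_0+\nu^2g,$$
$$V=\tilde V+\frac{Rb}{\varsigma},\qquad H=\frac{Q_2(V)+b^\top(2A-I)V-R}{2\omega}.\tag{1}$$

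**Theorem 2.1 (Representation in total variation).** *Let*
$$\beta^\circ=A\beta+\tau\Big(1+\frac H{\sqrt n}\Big)\frac{BV}{\sqrt n}.$$

*(a) Suppose that either (i) $\limsup p/n<1$, or (ii) $P$ dominates a positive multiple of Lebesgue measure on some interval. Then $d_{TV}(\hat\beta,\beta^\circ)\to0$.*

*(b) Without (i) or (ii), we have $d_{TV}(\hat\beta+\eta Z'/\sqrt n,\ \beta^\circ+\eta Z'/\sqrt n)\to0$ for every fixed $\eta>0$. Here $Z'\sim\mathcal N(0,I_p)$ is independent of everything else.*

We make three remarks.

1. **Structure of the proof.** We add a shift $z$ to the normal equations. Replacing one datapoint then acts on expectations as a constant-coefficient differential operator in $z$ (Sections A.2–A.4). A random shift reproduces that operator (A.5). The shifted Gaussian model is solved by the Kac–Rice formula (A.6), and the auxiliary randomness is removed by deconvolution (A.7). This last step gives no rate of convergence.

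2. **Understanding the corrections.** Setting $H=0$ and taking $V$ standard normal gives the usual sequence model. The scalars $g,R,H$ are present even for Gaussian designs. The fourth cumulant adds $\kappa_4b_j^2$ to the variance of coordinate $j$. The map $N\mapsto Z$ is a Cornish–Fisher transformation, which gives each coordinate skewness about $\gamma/\sqrt n$.

3. **The role of (i) and (ii).** Part (a) needs some such condition. If $P$ is discrete and $p>n$, then $\hat\beta$ lies in a countable union of proper subspaces. Its distance from any law with a density is then one.

**Quadratic functionals.** By part (a), the fluctuations of any statistic can be read off from (1). For instance, the prediction error of $\beta^\circ$ is
$$\sigma^2+|\Sigma^{1/2}(\beta^\circ-\beta)|^2=\tau^2\Big(1+\frac{2H+R+b^\top V+o_P(1)}{\sqrt n}\Big).$$

## 3 Universality

When can the design be treated as Gaussian? Let $\hat v=\sqrt n\,\tau^{-1}B^{-1}(\hat\beta-A\beta)$ be the standardized estimator, and let
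$$T(v)=n^{-1/2}\sum_j(v_j^3-3v_j).$$

**Theorem 3.1 (Criterion for universality).** *Assume (i) or (ii), and $\liminf p/n>0$. For deterministic unit vectors $a$, the statistics $a^\top\hat v$ and $T(\hat v)$ have asymptotic laws*
$$\mathcal N\Big(0,\ 1+\frac{(a^\top b)^2}{\omega}+\kappa_4\sum_ja_j^2b_j^2\Big)\qquad\text{and}\qquad\mathcal N\Big(\frac{\gamma p}n,\ \frac{6p}n\Big).$$
*The total variation distance between $\hat\beta$ and its Gaussian-design counterpart tends to zero if and only if $\kappa_4\max_j|b_j|\to0$ and $\gamma\to0$.*

**An example.** Take $\Sigma=I$, $\beta=(1,0,\dots,0)$, fixed $\lambda$, and centered exponential entries. Then $\gamma=4|b_1|^3$ stays away from zero. The single active feature skews all the null coefficients. The skewness vanishes in any fixed number of coordinates, but $T$ detects it.

## A Appendix

### A.1 Preliminaries

The constants $C,c_0>0$ may depend on $K$, $P$, $\eta$, the margin in (i), and the order of any moment or derivative involved. We write $\|\cdot\|_q$ for the $L^q$ norm, $\circ$ for the entrywise product, and $\mathrm{He}_k$ for the Hermite polynomials. The density of $\mathcal N(0,M)$ is $\phi_M$, and $\phi=\phi_I$.

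Since $1-c\le cK^3$ and $\omega\ge c$, the numbers $c,\omega,\tau,\nu$ are bounded away from zero and infinity. Order the features so that $b_1^2\ge b_2^2\ge\cdots$. Then $\sum_{j>m}b_j^4\le1/m$.

**The covariance.** For $k\in[-2,\infty)^p$ let $\Omega(k)=I+bb^\top/\varsigma+\operatorname{diag}(k_jb_j^2)$. With $D_b=\operatorname{diag}(b_j^2)$,
$$\varsigma\,\Omega(k)\succeq\big(|b|^2I+bb^\top-2D_b\big)+2(1-|b|^2)(I-D_b).$$
The first bracket is the covariance of $uu^\top b$ for a Rademacher vector $u$. Hence $\Omega(k)\succeq\nu^4I$. For $k,k'$ with bounded entries, Pinsker's inequality gives
$$d_{TV}\big(\mathcal N(0,\Omega(k)),\mathcal N(0,\Omega(k'))\big)\le C|(k-k')\circ b\circ b|.\tag{2}$$

**Test functions.** Put $\hat\delta=\Sigma^{1/2}(\hat\beta-\beta)$ and
$$\delta^\circ=\Sigma^{1/2}(\beta^\circ-\beta)=\mu+\tau(1+H/\sqrt n)AV/\sqrt n .$$
Write $\delta^\circ[k]$ for the same vector built from $\Omega(k)$. We must show that $\mathbb Ef(\hat\delta)-\mathbb Ef(\delta^\circ)\to0$ uniformly over $|f|\le1$. We may assume that $f$ is smooth with bounded derivatives, since no estimate below depends on those bounds. In part (b), we only consider $f(\delta)=\mathbb Ef_0(\sqrt n\,\Sigma^{-1/2}\delta+\eta Z')$ with $|f_0|\le1$.

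**Truncation.** Let $L=n^{1/4}$ and $t_k=\mathbb E[u^k1_{|u|>L}]$. Replace the part of $P$ outside $[-L,L]$ by masses $(t_2/L^2\pm t_1/L)/2$ at $\pm L$. This preserves the first two moments and increases the total mass by at most $t_2/L^2=o(n^{-2})$. Normalize, then mix in the uniform law on $\{\pm L\}$ to restore unit variance.

The new law is within $o(n^{-2})$ of $P$ in total variation, and its first eight moments converge to those of $P$. Truncate $\mathcal N(0,1)$ in the same way. In both cases the law of $U$ changes by $o(1)$.

Let $u$ have iid entries from either truncated law, and put $\xi=u/\sqrt n$. Rosenthal's inequality and the moment bound for quadratic forms (Bai and Silverstein, 2010, Lemma B.26) give, for $q\ge2$,
$$\|v^\top u\|_8\le C|v|,\qquad\mathbb E|v^\top u|^{2q}\le Cn^{q/2-1}|v|^{2q},\qquad\Big\|\xi^\top M\xi-\frac{\operatorname{tr}M}n\Big\|_q\le\frac{C\|M\|}{\sqrt n}.\tag{3}$$
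In particular, all moments of $|\xi|$ are bounded.

**Hybrid samples.** Set $s_n=n^{1/20}$. A *hybrid sample* $(U,\varepsilon)$ consists of $n-1$ or $n$ independent datapoints. Each row has iid entries from one of the two truncated laws. Its noise is Gaussian with variance $\sigma^2-\tau^2s/\sqrt n$, where the *offset* $s$ is $0$ or $s_n$. Put
$$\Lambda=\lambda\Sigma^{-1},\quad\theta=\Sigma^{1/2}\beta,\quad S=U^\top U/n,\quad G=(\Lambda+S)^{-1},\quad\alpha=(1+\operatorname{tr}G/n)^{-1}.$$
Then $\|G\|\le C$, $A=c(\Lambda+c)^{-1}$ and $\mu=-(\Lambda+c)^{-1}\Lambda\theta$. For $z\in\mathbb R^p$, define $\delta_z$ and $r_z=\varepsilon-U\delta_z$ by
$$U^\top r_z/n+c\tau z/\sqrt n=\Lambda(\theta+\delta_z).\tag{4}$$
Thus $\delta_z=\delta_0+c\tau Gz/\sqrt n$, and $\delta_0=\hat\delta$ in the original model. By the Sherman–Morrison formula, adding a datapoint $(u,\varepsilon_0)$ changes $\delta_z$ to
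$$\delta_{z+y\xi},\qquad y=\frac{e}{c(1+\ell)},\qquad e=\frac{\varepsilon_0-u^\top\delta_z}\tau,\qquad\ell=\xi^\top G\xi.\tag{5}$$

**Lemma A.1.** *For a hybrid sample, $|z|\le n^{0.3}$ and $q\ge2$,*
$$\|v^\top(\delta_z-\mathbb E\delta_z)\|_q\le C|v|n^{-1/2},\qquad\|\alpha-c\|_q\le Cn^{-1/2},\qquad|\mathbb E\delta_z-\mu|\le Cn^{-1/5}.$$

*Proof.* A superscript $(i)$ means that datapoint $i$ is deleted. The closed form of ridge gives $|\delta_z|\le C(1+|\varepsilon|/\sqrt n)$. By (3) and (5), the $q$-th moment of $v^\top(\delta_z-\delta_z^{(i)})$, given the other datapoints, is at most $Cn^{-q/2-1}|v|^q(1+|\delta_z^{(i)}|)^q$. The Burkholder–Rosenthal inequality for the Doob martingale gives the first bound.

Deleting a row changes $\operatorname{tr}G$ by at most $C$. Let $\bar\alpha=(1+\mathbb E\operatorname{tr}G/n)^{-1}$ and $\ell_i=u_i^\top G^{(i)}u_i/n$. By Azuma's inequality and (3), both $\alpha$ and $(1+\ell_i)^{-1}$ equal $\bar\alpha+O(n^{-1/2})$ in $L^q$. Since
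$$SG=\frac1n\sum_i\frac{u_iu_i^\top G^{(i)}}{1+\ell_i},$$
testing against unit vectors gives $\|\mathbb E[SG]-\bar\alpha\,\mathbb EG\|\le Cn^{-1/2}$. Therefore $\|\mathbb EG-(\Lambda+\bar\alpha)^{-1}\|\le Cn^{-1/2}$, and
$$\bar\alpha+n^{-1}\operatorname{tr}[\bar\alpha(\Lambda+\bar\alpha)^{-1}]=1+O(n^{-1/2}).$$
The left side has derivative at least one in $\bar\alpha$ and equals one at $c$. This proves the second bound.

The $i$-th residual is $(\varepsilon_i-u_i^\top\delta_0^{(i)})/(1+\ell_i)$. So (4) gives, in the same way, $|\Lambda(\theta+\mathbb E\delta_0)+c\,\mathbb E\delta_0|\le Cn^{-1/2}$. Hence $|\mathbb E\delta_0-\mu|\le Cn^{-1/2}$. Finally, $|\delta_z-\delta_0|\le Cn^{-1/5}$. ∎

### A.2 Smoothing

Fix a hybrid sample of size $n-1$, and let $D_i=\partial/\partial\varepsilon_i$. Under (i), and in part (b), these are the only derivatives we use.

Under (ii), both truncated laws dominate a fixed multiple of the uniform law on an interval $\mathcal I$. Generate each $U_{ij}$ together with a label $l_{ij}\in\{0,1\}$, so that $\mathbb P(l_{ij}=1)=c_0$ and $U_{ij}$ is uniform on $\mathcal I$ given $l_{ij}=1$. Fix $\psi\in C_c^\infty(\mathcal I)$ with values in $[0,1]$, equal to one on a subinterval. Put $\psi_{ij}=l_{ij}\psi(U_{ij})$, and use also the derivatives $D_{ij}=\psi_{ij}\,\partial/\partial U_{ij}$.

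For a smooth tensor-valued function $\Theta$ of the sample, let
$$|\Theta|_{(k)}^2=\sum_{l\le k}\ \sum_{a_1,\dots,a_l}|D_{a_1}\cdots D_{a_l}\Theta|^2,\qquad\|\Theta\|_{(k)}^2=\mathbb E|\Theta|^2_{(k)}.$$
The $D_a$ commute. Their adjoints are $D_a^*=-D_a+h_a$, with $h_i=\varepsilon_i/\operatorname{Var}\varepsilon_i$ and $h_{ij}=-l_{ij}\psi'(U_{ij})$. Thus $D_{a'}D_a^*=D_a^*D_{a'}+1_{a=a'}D_ah_a$, and $D_a^lh_a$ is bounded for $l\ge1$. For a compactly supported family $\Theta=(\Theta_a)$, it follows that
$$\mathbb E\Big|\sum_aD_a^*\Theta_a\Big|^2=\sum_{a,a'}\mathbb E\langle D_{a'}\Theta_a,D_a\Theta_{a'}\rangle+\sum_a\mathbb E(D_ah_a)|\Theta_a|^2\le C\|\Theta\|_{(1)}^2 .$$
Induction with the same commutation rule gives
$$\Big\|\sum_aD_a^*\Theta_a\Big\|_{(k)}\le C\|\Theta\|_{(k+1)}.\tag{6}$$

**The good set.** Let $\mathcal G_t$ be the open set where $\|U\|<tC_0\sqrt n$ and $|\varepsilon|<tC_0\sqrt n$. In part (a) we also require:

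- under (i), that $S\succ I/(tC_0)$;
- under (ii), that $\min_j\mathsf m_j(0)>1/(tC_0)$, where $\mathsf m_j(z)=n^{-1}\sum_i\psi_{ij}r_{z,i}^2$.

For large $C_0$, we claim that $\mathbb P(\mathcal G_1^c)\le Ce^{-c_0\sqrt n}$. The bound on $|\varepsilon|$ is standard. Bounded fourth moments give $\mathbb E\|U\|\le C\sqrt n$ (Latała, 2005), and Talagrand's convex concentration inequality for entries bounded by $n^{1/4}$ gives the tail.

Under (ii), outside an exponentially unlikely event, every column has at least $c_0n$ indices with $\psi_{ij}=1$. Given the labels and $U$ with $\|U\|\le C\sqrt n$, the vector
$$r_0=(I+U\Lambda^{-1}U^\top/n)^{-1}(U\theta+\varepsilon)$$
is Gaussian with covariance at least $c_0I$. A volume bound for the corresponding subvector of $r_0$ bounds $\mathsf m_j(0)$ from below, with exponentially small failure probability.

Under (i), we use the net argument of Litvak et al. (2005). The Paley–Zygmund inequality gives $\mathbb P(|Uv|\le c_0\sqrt n)\le e^{-c_0n}$ for each unit $v$. For small $\epsilon$, a net then handles all $v$ within $\epsilon$ of an $\epsilon n$-sparse vector. For any other unit $v$, the Berry–Esseen theorem gives $\mathbb P(|u_i^\top v|\le t)\le C_\epsilon(t+n^{-1/2})$. Hence $\mathbb P(|Uv|\le t\sqrt n)\le(C_\epsilon t)^{n-1}$ for fixed $t$ and large $n$. For small $t$, this allows a union bound over a net of size $(C/t)^p$. The claim follows.

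Let $\mathcal G=\mathcal G_3$. The functions defining $\mathcal G_t$ have polynomially bounded Lipschitz constants near $\mathcal G$. Mollifying $1_{\mathcal G_2}$ at scale $n^{-C}$ therefore gives $\chi\in C_c^\infty(\mathcal G)$ with values in $[0,1]$, equal to one on $\mathcal G_1$, and with polynomially bounded derivatives. So $\mathbb E|\chi|_{(k)}^4\le C$, and
$$\|\chi\Theta\|_{(k)}\le C\,\big\|1_{\mathcal G}|\Theta|_{(k)}\big\|_4.\tag{7}$$

**Tame matrices.** Call a matrix function $M$ *tame* if, for every $k$ and every constant vector $v$, we have $|Mv|_{(k)}\le C_k|v|$ on $\mathcal G$. By Leibniz' rule, this implies $|M\Theta|_{(k)}\le C|\Theta|_{(k)}$, with $M$ acting on any one index of $\Theta$.

Sums and products of tame matrices are tame. So is the inverse of a tame matrix if its operator norm is bounded, by differentiating $MM^{-1}v=v$. So is a diagonal matrix with uniformly tame entries. Direct differentiation shows that $\tilde U=U/\sqrt n$, $\varepsilon/\sqrt n$ and their transposes are tame. Hence $S$, $G=\Sigma^{1/2}(\lambda+\Sigma^{1/2}S\Sigma^{1/2})^{-1}\Sigma^{1/2}$, $\delta_z$ and $\tilde r=r_z/\sqrt n$ are tame, uniformly in $|z|\le\sqrt n$.

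By (4), a variation $(\dot U,\dot\varepsilon)$ of the sample moves $\delta_z$ by
$$G\big[\dot U^\top r_z+U^\top(\dot\varepsilon-\dot U\delta_z)\big]/n.\tag{8}$$
Thus $\sqrt n\,\partial_U(v^\top\delta_z)=\tilde r\otimes Gv-\tilde UGv\otimes\delta_z$ and $\sqrt n\,\partial_\varepsilon(v^\top\delta_z)=\tilde UGv$. Also $\sqrt n\,\partial_U(v^\top Gv)=-2\tilde UGv\otimes Gv$. Therefore, on $\mathcal G$,
$$|D(v^\top\delta_z)|_{(k)}\le C|v|/\sqrt n,\qquad|D(v^\top Gv)|_{(k)}\le C|v|^2/\sqrt n.\tag{9}$$

**Lemma A.2.** *For $|z|\le n^{0.49}$ and every smooth $k$-tensor $\Theta$ compactly supported in $\mathcal G$,*
$$|\mathbb E\langle\nabla_z^kf(\delta_z),\Theta\rangle|\le C_k\|\Theta\|_{(k)}.$$

*Proof.* In part (b), Bessel's inequality for Hermite polynomials and the bound $\|\Sigma^{-1/2}G\|\le C$ give $|\nabla_z^kf(\delta_z)|\le C_k\eta^{-k}$ pointwise.

In part (a), we construct a tame matrix $\mathsf F$ such that $\sum_a(\mathsf Fv)_aD_a\delta_z=Gv/\sqrt n$. Under (i), take $\dot U=0$ and $\dot\varepsilon=\tilde US^{-1}v$ in (8). Under (ii), take
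$$\dot U_{ij}=\psi_{ij}\tilde r_iv_j/\mathsf m_j(z),\qquad\dot\varepsilon=\dot U\delta_z.$$
The $\mathsf m_j(z)$ are uniformly tame. They are bounded below, because $|\mathsf m_j(z)^{1/2}-\mathsf m_j(0)^{1/2}|\le C|z|/\sqrt n$. So the coefficients $\tilde r_iv_j/\mathsf m_j(z)$ of the $D_{ij}$ define a tame map. Moreover $|\dot\varepsilon|_{(k)}\le C\sum_j|\delta_{z,j}|_{(k)}|v_j|\le C|v|$, so $\mathsf F$ is tame.

Write $f(\delta_z)=\tilde f(W)$, where $W=\sqrt n(\Lambda+I)\delta_z$. Then $\partial_zW=c\tau M$, and both
$$M=I+(I-S)G,\qquad M^{-1}=I+(S-I)(\Lambda+I)^{-1}$$
are tame. The expectation in the lemma equals $\mathbb E\langle\nabla^k\tilde f(W),\Theta'\rangle$ with $\Theta'=(c\tau M)^{\otimes k}\Theta$. The field $\mathsf FM^{-1}v$ moves $W$ by $v$, so
$$\mathbb E\langle\nabla^k\tilde f(W),\Theta'\rangle=\mathbb E\Big\langle\nabla^{k-1}\tilde f(W),\ \sum_aD_a^*(\mathsf FM^{-1}\Theta')_a\Big\rangle.$$
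Repeat this $k$ times, using (6) and $|\tilde f|\le1$. ∎

### A.3 A Taylor expansion

The shift $y\xi$ in (5) has norm of order one. It can still be treated as small, because its direction is random. For a map $\varphi$ into a Hilbert space, write $|\nabla^l\varphi|^2=\sum_{j_1,\dots,j_l}|\partial_{j_1}\cdots\partial_{j_l}\varphi|^2$.

**Lemma A.3.** *Let $1\le k\le5$. Suppose that $|\nabla^l\varphi|\le1$ on $[-n^{-1/20},n^{-1/20}]^p$ for $k\le l\le15$. Let $\mathcal R$ be $\varphi$ minus its Taylor polynomial of degree $k-1$ at zero. Then, for $|y|\le n^{1/5}$ and $q\ge2$,*
$$\|\mathcal R(y\xi)\|_q\le C(|y|n^{-1/4})^k .$$

*Proof.* Put $\zeta=y\xi$ and $\epsilon=|y|n^{-1/4}$. Then $|\zeta_j|\le\epsilon$ and $\sqrt n\,\epsilon^{10}\le1$. Also $\sqrt p\,\mathbb E|\zeta_j|^m\le C\epsilon^m$ for $m\ge2$. Let
$$\varrho_l=\sup_{0\le t\le1}\|\nabla^l\mathcal R(t\zeta)\|_q,$$
so that $\varrho_l\le1$ for $k\le l\le15$. Fix $l<k$, and put $F=\nabla^l\mathcal R$ and $M=15-l$.

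Let $\mathcal V$ be the sum over $j$ of the squared changes of $F(t\zeta)$ when $\zeta_j$ is resampled. Taylor's formula at $t\zeta$ gives
$$\mathcal V^{1/2}\le C\sum_{m=1}^{M-1}\epsilon^m|\nabla^mF(t\zeta)|+C\sqrt n\,\epsilon^M .$$
We also have $\|F-\mathbb EF\|_q\le C\|\mathcal V^{1/2}\|_q$. For $q=2$ this is the Efron–Stein inequality. For $q>2$, apply the scalar inequality of the same form (Boucheron et al., 2005, Theorem 2) to $|F-\mathbb EF|$.

For the mean, we use the cumulant expansion (Lytova and Pastur, 2009, Proposition 3.1):
$$\mathbb E\zeta_jh(\zeta_j)=\sum_{m=2}^{M-1}\frac{\kappa_m(\zeta_j)}{(m-1)!}\mathbb Eh^{(m-1)}(\zeta_j)+O\big(\mathbb E|\zeta_j|^M\sup|h^{(M-1)}|\big).$$
Apply it to $\frac d{dt}\mathbb EF(t\zeta)=\sum_j\mathbb E\zeta_j\partial_jF(t\zeta)$, and use $|\sum_j\partial_j^mF|\le\sqrt p\,|\nabla^mF|$. Since $F(0)=0$, the bounds on the mean and the fluctuation give
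$$\varrho_l\le C\sum_{m=1}^{M-1}\epsilon^m\varrho_{l+m}+C\sqrt n\,\epsilon^{15-l}.$$
Downward induction yields $\varrho_l\le C\epsilon^{k-l}$. ∎

Take $\varphi$ to be a homogeneous polynomial and $y=1$. This gives $\|\langle M,\xi^{\otimes k}\rangle\|_q\le Cn^{-k/4}|M|$ for any Hilbert-valued $k$-tensor $M$. By duality, every Hilbert-valued random variable $\Psi$ satisfies
$$|\mathbb E[\xi^{\otimes k}\otimes\Psi]|\le Cn^{-k/4}\|\Psi\|_{3/2}.\tag{10}$$

### A.4 Replacing one datapoint

Call $\Phi:\mathbb R^p\to\mathbb R$ *regular* if $\sup|\nabla^k\Phi|\le C_k$ for all $k\ge0$. Regularity is preserved by the operators
$$\mathcal D=n^{-1/2}\sum_j\partial_j^2,\qquad\mathcal C=n^{-1/2}\sum_j\partial_j^3,\qquad\mathcal L_j=b_j\partial_j-\tfrac12b_j^2\mathcal D.$$
For regular $\Phi$ and $\mathbf t\in\mathbb R^p$, Cauchy–Schwarz gives
$$\Big|\sum_jt_j\mathcal L_j^2\Phi\Big|\le C|\mathbf t\circ b\circ b|.\tag{11}$$
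To a datapoint with entry cumulants $\tilde\kappa_3,\tilde\kappa_4$ and offset $s$, we associate the operator
$$\mathcal K=\frac{\tilde\kappa_4}2\sum_j\mathcal L_j^2-\frac{\tilde\kappa_3^2\sum_jb_j^3}6\,\mathcal C-\frac s2\,\mathcal D .$$

**Lemma A.4.** *Complete a hybrid sample of size $n-1$ in two ways, with operators $\mathcal K$ and $\mathcal K'$. Let $F(z)$ and $F'(z)$ be the resulting values of $\mathbb Ef(\delta_z)$. There is a regular $\Phi$ such that, uniformly over hybrid samples and $|z|\le n^{0.3}$,*
$$F=\Phi+O(n^{-1/2}),\qquad F'-F=n^{-1}(\mathcal K'-\mathcal K)\Phi+o(n^{-1}).$$

*Proof.* In this proof $\delta_z$, $G$ and $\chi$ refer to the $n-1$ common datapoints. We write $\mathbb E_0$ for the expectation over the new datapoint, and $|\cdot|_*=|\cdot|_{(15)}$.

Let $\Phi(z)$ be $\mathbb E[\chi f(\delta_z)]$ times a fixed smooth, compactly supported function of $|z|^2/n^{0.6}$ that equals one on $[0,2]$. This cutoff is regular, so Lemma A.2 shows that $\Phi$ is regular.

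*Step 1: expansion.* Let $\mathcal H$ be the Hilbert space completion of $C_c^\infty(\mathcal G)$ under $\|\cdot\|_{(15)}$. Define $\varphi(\zeta)\in\mathcal H^*$ by $\Theta\mapsto\mathbb E[f(\delta_{z+\zeta})\Theta]$. Then $|\varphi|\le1$ everywhere. By Lemma A.2 and duality, $|\nabla^l\varphi|\le C$ on the cube of Lemma A.3, for $l\le15$.

Let $\sigma_0^2$ be the variance of $\varepsilon_0$. Given everything except $\varepsilon_0$, the variable $y$ in (5) has density
$$w_y=c\tau(1+\ell)\,\phi_{\sigma_0^2}(\mathsf z),\qquad\mathsf z=c\tau(1+\ell)y+u^\top\delta_z .$$
Hence, up to an error $\mathbb P(\mathcal G_1^c)$,
$$F(z)=\int\mathbb E_u\langle\varphi(y\xi),\chi w_y\rangle\,dy .$$

On $\mathcal G$, (9) and the chain rule give $|w_y|_*\le C(1+|\xi|)^C(1+|y|/\sqrt n)^Ce^{-c_0\mathsf z^2}$. We also have $|y|\le C(|\mathsf z|+|u^\top\delta_z|)$ and $|u^\top\delta_z|\le C\sqrt n|\xi|$. Therefore
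$$|w_y|_*\le C(1+|\xi|)^C\Big(\frac{1+|u^\top\delta_z|}{1+|y|}\Big)^{15/2}.$$
By (7) and Lemma A.1, for fixed $u$ the norm $\|\chi w_y\|_{(15)}$ obeys the same bound with $\mathbb E\delta_z$ in place of $\delta_z$. By (3), its $L^{21/20}$ norm over $u$ is at most $C(1+|y|)^{-15/2}$.

Let $\mathcal R$ be the remainder of $\varphi$ after degree four. For $|y|\le n^{1/5}$, Lemma A.3 gives $\|\mathcal R(y\xi)\|_{21}\le C|y|^5n^{-5/4}$. For larger $|y|$, bounding $\varphi$ and its Taylor polynomial separately gives $C(1+y^4/n)$. Hölder's inequality and integration in $y$ yield
$$F(z)=\sum_{k=0}^4\frac1{k!}\mathbb E\langle\nabla_z^kf(\delta_z),\chi M_k\rangle+O(n^{-5/4}),\qquad M_k=\mathbb E_0[y^k\xi^{\otimes k}].\tag{12}$$

*Step 2: removing the leverage.* Work on $\mathcal G$, and put $\Delta=\ell-\operatorname{tr}G/n$. By (3) and (9), under $\mathbb E_0$ we have $\||e|_*\|_8\le C$ and $\||\Delta|_*\|_q\le Cn^{-1/2}$. Write
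$$(1+\ell)^{-k}=\alpha^k-k\alpha^{k+1}\Delta+\Delta^2\Psi_k,$$
where $\Psi_k$ is a polynomial in $\alpha$ and $(1+\ell)^{-1}$. By (10), the last term contributes $O(n^{-5/4})$ to $|M_k|_*$. So does the linear term when $k\ge3$.

For $k=1,2$, use $\mathbb E_0[uu^\top\Delta]=G'/n$, where $G'=2G+\tilde\kappa_4\operatorname{diag}G$ is tame. It gives
$$\mathbb E_0[e\Delta\xi]=-\frac{G'\delta_z}{\tau n^{3/2}},\qquad\mathbb E_0[e^2\Delta\,\xi\xi^\top]=\frac{\mathbb E_0[e^2\Delta(uu^\top-I)]}n+\frac{\delta_z^\top G'\delta_z}{\tau^2n^2}I .$$
Both are $O(n^{-3/2})$ in $|\cdot|_*$. For the second, apply Bessel's inequality to the orthogonal family $u_ju_l-1_{j=l}$, $j\le l$. Thus
$$\big|M_k-(\alpha/c)^k\,\mathbb E_0[e^k\xi^{\otimes k}]\big|_*\le Cn^{-5/4}.$$

*Step 3: cumulants.* Expand $\mathbb E_0[e^ku^{\otimes k}]$ as a sum over partitions of its $2k$ factors. Singletons vanish. The block $\{ee\}$ equals $(\sigma_0^2+|\delta_z|^2)/\tau^2$. Any other block, with $a$ copies of $u$ and $a'$ copies of $e$, equals
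$$\tilde\kappa_{a+a'}\sum_j(-\delta_{z,j}/\tau)^{a'}\,\mathbf e_j^{\otimes a},$$
where the $\mathbf e_j$ are the coordinate vectors.

A block has $|\cdot|_*$ norm $O(\sqrt p)$ if $a'=0$, and $O(1)$ otherwise. So a partition with $d$ blocks free of $e$ contributes $O(n^{(d-k)/2})$ to $M_k$. Since $d\le k/2$, we get $|M_k|_*\le Cn^{-1/2}$ for $k\ge1$. This proves the first claim.

For the second claim, only partitions with $k-d\le2$ matter. Those consisting of pairs depend on the new datapoint only through $s$. That dependence is $O(s_nn^{-3/2})$, except in $\{uu\}\{ee\}$. The table lists the remaining terms, with $\delta_z$ replaced by $\mu$ and $\alpha$ by $c$.

| Partition | Number | $n$ times the contribution to (12) |
|---|---|---|
| $\{uu\}\{ee\}$, part depending on $s$ | 1 | $-\frac s2\mathcal D\Phi$ |
| $\{uuee\}$ | 1 | $\frac{\tilde\kappa_4}2\sum_j b_j^2\partial_j^2\Phi$ |
| $\{uuu\}\{eee\}$ | 1 | $-\frac{\tilde\kappa_3^2}6\big(\sum_j b_j^3\big)\mathcal C\Phi$ |
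| $\{uu\}\{ueee\}$ | 3 | $-\frac{\tilde\kappa_4}2\sum_j b_j^3\partial_j\mathcal D\Phi$ |
| $\{uu\}\{uu\}\{eeee\}$ | 3 | $\frac{\tilde\kappa_4}8\big(\sum_j b_j^4\big)\mathcal D^2\Phi$ |

These add up to $\mathcal K\Phi$. By (9), the two replacements cost at most
$$Cn^{-1}\big(\max_j|\delta_{z,j}-\mu_j|+s_n|\alpha-c|+s_nn^{-1/2}\big)$$
in $|\cdot|_*$. By Lemma A.1, this is $o(n^{-1})$ in $L^4$. Now (7) and Lemma A.2 finish the proof. ∎

### A.5 Interpolation

**Random shifts.** Let $\iota=n^{-1/30}$, so that $s_n\iota\to\infty$ and $s_n\iota^2\to0$. For $a\iota\ge|a'|$, let $\mathcal Z(a,a')\in\mathbb R^p$ have iid coordinates
$$\iota\,(N_+-N_--\mathsf p_++\mathsf p_-),\qquad\mathsf p_\pm=\frac{a\iota^{-2}\pm a'\iota^{-3}}{2\sqrt n},$$
where $N_\pm$ are independent Poisson variables with means $\mathsf p_\pm$. Each coordinate has variance $a/\sqrt n$ and third cumulant $a'/\sqrt n$.

Differentiating $\mathbb E\Phi(\cdot+\mathcal Z(a,a'))$ in $a$ or $a'$ inserts $\frac12\mathcal D_\iota$ or $\frac16\mathcal C_\iota$, respectively. Writing $e^{\iota\partial_j}$ for translation by $\iota\mathbf e_j$, these operators are
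$$\mathcal D_\iota=\frac{\sum_j(e^{\iota\partial_j}+e^{-\iota\partial_j}-2)}{\sqrt n\,\iota^2},\qquad\mathcal C_\iota=\frac{3\sum_j(e^{\iota\partial_j}-e^{-\iota\partial_j}-2\iota\partial_j)}{\sqrt n\,\iota^3}.$$
Taylor's formula to a high fixed order shows that $\iota^{-2}(\mathcal D_\iota-\mathcal D)$ and $\iota^{-2}(\mathcal C_\iota-\mathcal C)$ preserve regularity.

For $x\in\mathbb R^p$, let $\bar x=\sum_jb_j^2x_j$ and
$$z(x,a')=b\circ x+\mathcal Z(s_n-\bar x,a').$$
To make this well defined, clip $\bar x$ smoothly to $[-s_n/2,s_n/2]$, leaving it unchanged on $[-s_n/4,s_n/4]$. Below, $x$ is Gaussian with bounded variances. The clipping is then active with probability at most $Ce^{-c_0s_n^2}$ and contributes negligibly. Where it is inactive, $\partial/\partial x_j$ acts on $\mathbb E\Phi(z(x,a'))$ as
$$b_j\partial_j-\tfrac12b_j^2\mathcal D_\iota=\mathcal L_j+O(\iota^2).\tag{13}$$

Fix an integer $m'$ and a vector $\mathbf t\in[0,4]^{m'}$, extended by zeros. Put $k(\mathbf t)_j=(t_j+\kappa_4)1_{j\le m'}$. We define two values of $\mathbb Ef(\delta_z)$, each with $n$ datapoints of offset $s_n$ and with $z$ independent of the sample:

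- $\mathsf E(\mathbf t)$ uses rows from the truncated $P$, and $z=z(x,0)$ with $x\sim\mathcal N(0,\operatorname{diag}\mathbf t)$.
- $\mathsf E^G(k)$ uses truncated Gaussian rows, and $z=z(x,\gamma)$ with $x\sim\mathcal N(0,\operatorname{diag}k)$.

**Lemma A.5.** *With $C$ independent of $m'$,*
$$|\mathsf E(\mathbf t)-\mathbb Ef(\hat\delta)|\le C|\mathbf t\circ b\circ b|+o(1).\tag{14}$$
*If $t_j\ge3$ for all $j\le m'$, then also*
$$|\mathsf E(\mathbf t)-\mathsf E^G(k(\mathbf t))|\le C/\sqrt{m'}+o(1).\tag{15}$$

*Proof.* We use two paths of laws $\mathsf P_\vartheta$, $0\le\vartheta\le1$, for the shift $z$.

On the first path, $z=z(x,(1-\vartheta)\gamma)$, where $\operatorname{Var}x_j=t_j+(1-\vartheta)\kappa_4\ge1$ for $j\le m'$. Along it, we replace Gaussian rows by rows from $P$, one at a time. Put $\mathcal A=\frac{\kappa_4}2\sum_{j\le m'}\mathcal L_j^2+\frac\gamma6\mathcal C$.

On the second path, $z=\mathcal Z((1-\vartheta)s_n,0)$. All rows come from $P$, and we change their offsets from $s_n$ to $0$, one at a time. Put $\mathcal A=\frac{s_n}2\mathcal D$.

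Both paths have the following three properties.

1. For regular $\Phi$, we have $\frac d{d\vartheta}\mathsf P_\vartheta\Phi=-\mathsf P_\vartheta\mathcal A\Phi+o(1)$. This follows from the heat equation in $x$, (13), and $s_n\iota^2\to0$.
2. We have $\mathsf P_\vartheta(|z|>n^{0.3})=O(n^{-3})$. Indeed, Rosenthal's inequality gives $\||z|^2\|_q\le C_qn^{0.55}$ for all $q$.
3. We have $\sum_id_{TV}(\mathsf P_{i/n},\mathsf P_{(i-1)/n})=O(n^{1/3})$. The vector $x$ contributes a bounded amount. Given $x$, the two total Poisson counts are sufficient statistics, and their means are monotone in $\vartheta$ and $O(n^{2/3})$. Now use $d_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(a'))\le|\sqrt a-\sqrt{a'}|$.

Let $F_i(z)$ be the expectation after $i$ replacements. Let $\Phi_i$ be the function from Lemma A.4 for the $i$-th replacement, and let $\mathsf d_i=\mathsf P_{i/n}-\mathsf P_{(i-1)/n}$. Then
$$\mathsf P_{i/n}F_i-\mathsf P_{(i-1)/n}F_{i-1}=\mathsf P_{i/n}(F_i-F_{i-1})+\mathsf d_i\Phi_i+\mathsf d_i(F_{i-1}-\Phi_i).$$
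The first term is $n^{-1}\mathsf P_{i/n}(\mathcal K'-\mathcal K)\Phi_i+o(n^{-1})$. The second is $-n^{-1}\mathsf P_{i/n}\mathcal A\Phi_i+o(n^{-1})$, by property 1 applied to $\Phi_i$ and to the regular function $\mathcal A\Phi_i/s_n$. The third terms sum to $O(n^{1/3-1/2})$.

On the first path, (11) gives $|(\mathcal K'-\mathcal K-\mathcal A)\Phi_i|\le C/\sqrt{m'}+o(1)$. Summing over $i$ proves (15).

On the second path $\mathcal K'-\mathcal K=\mathcal A$, so $\mathsf E(0)=\mathbb Ef(\hat\delta)+o(1)$. To compare $\mathsf E(\mathbf t)$ with $\mathsf E(0)$, replace $F$ by its regular approximation $\Phi$. The heat equation, (13) and (11) then give (14). ∎

### A.6 Gaussian designs with a random shift

**Lemma A.6.** *Fix $k\in(0,\infty)^{m'}$, extended by zeros. Then $\mathsf E^G(k)=\mathbb Ef(\delta^\circ[k])+o(1)$.*

We first record two elementary facts about $v\sim\mathcal N(0,I_p)$.

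**Fact 1.** Let $f_n$ be a density on $\mathbb R$ with mass $o(1/n)$ outside $[-\log n,\log n]$. Suppose that $f_n/\phi=1+\gamma\,\mathrm{He}_3/(6\sqrt n)+o(n^{-1/2})$ uniformly on that interval. Then
$$\prod_j\frac{f_n(v_j)}{\phi(v_j)}=\mathcal S(v)\,(1+o_P(1)),\qquad\mathcal S(v)=\exp\Big(\frac{\gamma T(v)}6-\frac{\gamma^2p}{12n}\Big).$$
Indeed, the remainder, restricted to the interval, has mean and variance $o(1/n)$. The claim follows by expanding the logarithm to second order. By Le Cam's first lemma, $f_n^{\otimes p}$ and $\phi$ are mutually contiguous.

**Fact 2.** Suppose that, up to a vector of norm $o_P(1)$, the difference $v'-v$ is a finite combination with $O_P(1)$ coefficients of vectors $a+Mv$. Here $a$ and $M$ are deterministic, with $|a|+|M|=O(1)$. Then $T(v')=T(v)+o_P(1)$. To see this, expand the cubic and note that $\sum_j\mathrm{He}_2(v_j)(a+Mv)_j$ has bounded second moment.

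*Proof of Lemma A.6.* Let $\mathbb Q$ be the law of a pair $(v,R)$ with density $\phi(v)\phi_{\nu^2}(R-Q_1(v))$. Let $h$ be the function of $(v,R)$ that defines $H$ in (1). Put
$$\mathsf L=\sqrt{\frac\omega\varsigma}\ e^{R^2/(2\varsigma)}\ \frac{\phi_{\Omega(k)}(v-Rb/\varsigma)}{\phi(v)}\ \mathcal S(v).$$
Say that a sequence of probability laws *dominates* $\mathsf L$ if its densities relative to $\mathbb Q$ are at least $\mathsf L-o_{\mathbb Q}(1)$.

*Step 1: domination suffices.* The function $\mathsf L$ depends only on $R$, on $T(v)$, and on a projection of $v$ of rank at most $m'+1$. For variables in fixed Wiener chaoses with convergent covariances, marginal Gaussian limits imply a joint Gaussian limit (Peccati and Tudor, 2005). Along subsequences, our three statistics therefore converge to independent centered Gaussians. The first two have variances $\varsigma-\omega$ and $6p/n$.

The corresponding limit of $\mathsf L$ has mean one. Hence $\lim_{M\to\infty}\liminf_n\mathbb E_{\mathbb Q}\min(\mathsf L,M)=1$. So any two sequences that dominate $\mathsf L$ are at total variation distance $o(1)$.

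Under $\mathbb Q$, both $R$ and $h$ are tight and have bounded conditional densities given $v$. We may thus check domination for each fixed $R$, or for each fixed $h$, in probability over $v\sim\mathcal N(0,I)$. Likewise, lower bounds for each fixed $g$ or $x$ may be integrated, by restricting to compact sets and using Fubini's theorem.

*Step 2: the pair $(V,R)$ dominates $\mathsf L$.* Fix $g$ and $R$. Put $M=I+gA/\sqrt n$, $\tilde v=v-Rb/\varsigma$ and $\mathsf z=M^{-1}\tilde v$. Let $\mathsf n$ be the preimage of $\mathsf z$ under the increasing branch of the map $N\mapsto Z$. The conditional density of $(V,R)$ given $g$ is at least
$$\phi(\tilde v)\cdot\frac{\phi_{\Omega(k)}(\mathsf n)}{\phi(\mathsf n)}\cdot\frac{\phi(\mathsf n)}{\phi(\mathsf z)\prod_j\big(1+\frac{\gamma\mathsf n_j}{3\sqrt n}\big)}\cdot\frac{\phi(\mathsf z)}{\phi(\tilde v)\det M}\cdot\phi_{\nu^2}\big(R-Q_1(\tilde v)-\nu^2g\big).$$
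The laws of $\tilde v$ and $\mathsf z$ are contiguous to $\mathcal N(0,I)$, and $Q_1(\tilde v)=Q_1(v)+o_P(1)$. Up to factors $1+o_P(1)$:

- The first two factors multiply to $\phi_{\Omega(k)}(\tilde v)$, since $a^\top\mathsf n=a^\top\tilde v+o_P(1)$ for deterministic unit $a$.
- The third is $\mathcal S(v)$, by Facts 1 and 2.
- The fourth is $\exp(gQ_1(v)-g^2(1-\omega))$, by expanding $M^{-2}$ and $\log\det M$.
- The fifth is $\phi_{\nu^2}(R-Q_1(v))\exp(g(R-Q_1(v))-g^2\nu^2/2)$.

The terms involving $g$ combine to $\exp(gR-g^2(\varsigma-\omega)/2)$. Its mean over $g\sim\mathcal N(0,1/\omega)$ is $\sqrt{\omega/\varsigma}\,e^{R^2/(2\varsigma)}$. This proves domination.

*Step 3: the density for a fixed shift.* Undo the truncation, so that $U$ is standard Gaussian. The noise variance is $\tilde\sigma^2=\sigma^2-\tau^2s_n/\sqrt n$. We compute the joint density of $(\delta_z,|r_z|^2/n)$ at $(\delta,\rho)$. Put
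$$\mathsf x=\Lambda(\theta+\delta)-\frac{c\tau z}{\sqrt n},\qquad\mathsf q=\tilde\sigma^2+|\delta|^2,\qquad\Pi=I-\frac{\delta\delta^\top}{\mathsf q}.$$
For fixed $\delta$, the vector $r=\varepsilon-U\delta$ is $\mathcal N(0,\mathsf qI)$. The matrix $U+r\delta^\top/\mathsf q$ is independent of $r$, with iid $\mathcal N(0,\Pi)$ rows. Given $|r|^2=n\rho$ and $U^\top r=n\mathsf x$, the matrix $S$ is distributed as $\mathsf x\mathsf x^\top/\rho+\mathcal W/n$. Here $\mathcal W$ is Wishart with covariance $\Pi$ and $n-1$ degrees of freedom. The Kac–Rice formula gives the density
$$\mathsf D\cdot\frac{(n/2\mathsf q)^{n/2}\rho^{n/2-1}e^{-n\rho/2\mathsf q}}{\Gamma(n/2)}\cdot\phi_{\rho\Pi/n}(\mathsf x+\rho\delta/\mathsf q),\tag{16}$$
where $\mathsf D=\mathbb E\det(\Lambda'+\mathcal W/n)$ and $\Lambda'=\Lambda+\mathsf x\mathsf x^\top/\rho$.

The formula is elementary here, because (4) is affine in $\delta$ with Jacobian $\Lambda+S$ up to sign. Integrate a compactly supported test function against $\det(\Lambda+S)$ times an approximate identity evaluated at $U^\top r/n-\mathsf x$, and take expectations. Continuity of (16) justifies the limit.

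By the Cauchy–Binet formula,
$$\mathsf D=\det\Lambda'\sum_{j\le n-1}\frac{(n-1)!}{(n-1-j)!}\,n^{-j}e_j(\Lambda'^{-1}\Pi),$$
where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues. Equivalently,
$$\mathsf D=\det(\Lambda'+c\Pi)\,(n-1)!\,e^{nc}(nc)^{1-n}\,\mathbb P(\mathsf N=n-1).$$
Here $\mathsf N$ is a $\mathrm{Poi}(nc)$ variable plus independent Bernoulli variables, whose parameters are the eigenvalues of $c(\Lambda'+c\Pi)^{-1}\Pi$.

On $\{\mathsf x,\delta\}^\perp$, the quadratic forms of $\Lambda'$ and $\Pi$ agree with those of $\Lambda$ and $I$. Interlacing therefore gives $\mathbb E\mathsf N=n+O(1)$ and $\operatorname{Var}\mathsf N=n\omega+O(1)$. The characteristic function of $\mathsf N$ has modulus at most $e^{-(1-\cos t)\operatorname{Var}\mathsf N}$. So Fourier inversion gives, uniformly, $\mathbb P(\mathsf N=n-1)=(1+o(1))(2\pi n\omega)^{-1/2}$.

Next, $\det(\Lambda'+c\Pi)=\det(\Lambda+c)\,\mathcal J/c$, where
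$$\mathcal J=\Big(c+\frac{\mathsf x^\top A\mathsf x}\rho\Big)\Big(1-\frac{\delta^\top A\delta}{\mathsf q}\Big)+\frac{(\mathsf x^\top A\delta)^2}{\rho\mathsf q}.$$
Put $\mathsf y=\mathsf x+c\delta$, $\mathsf e=\rho+\mathsf y^\top\delta-c\mathsf q$ and $\varrho=c^2\mathsf q/\rho$. Since $\Pi^{-1}=I+\delta\delta^\top/\tilde\sigma^2$,
$$\frac{\rho^2}{\mathsf q}+\Big|\Pi^{-1/2}\Big(\mathsf x+\frac{\rho\delta}{\mathsf q}\Big)\Big|^2=|\mathsf x|^2+\frac{(\rho+\mathsf x^\top\delta)^2}{\tilde\sigma^2}=|\mathsf y|^2+2c\rho-c^2\mathsf q+\frac{\mathsf e^2}{\tilde\sigma^2}.$$
By Stirling's formula, (16) equals, uniformly,
$$(1+o(1))\det(\Lambda+c)\,\phi_{\rho I/n}(\mathsf y)\,\frac{\mathcal J\sqrt{n\mathsf q}}{\sqrt{4\pi\omega}\,\rho\tilde\sigma}\exp\Big(\frac n2(\varrho-1-\log\varrho)-\frac{n\mathsf e^2}{2\rho\tilde\sigma^2}\Big).\tag{17}$$

*Step 4: averaging over the shift.* Fix $x$. Write $z=b\circ x+z'$, and let $\upsilon=(s_n-\bar x)/\sqrt n$ be the variance of $z_j'$. Change variables from $(\delta,\rho)$ to $(v,h)$ by
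$$t=\tau(1+h/\sqrt n)>0,\qquad\rho=c^2t^2(1-\upsilon),\qquad\delta=\mu+tAv/\sqrt n .$$
Define $R$ from $(v,h)$ through (1). Then $\delta_z$ is the same function of $(v,R)$ as $\delta^\circ[k]$ is of $(V,R)$. It remains to show that this pair dominates $\mathsf L$.

We have $\mathsf y=ct(v-\tau z/t)/\sqrt n$. In the variables $(v,h)$, the density (17) becomes $\phi_{(1-\upsilon)I}(v-\tau z/t)\,\Xi$. Here $\Xi$ is $(1+o(1))\,\mathcal J\tau\sqrt{\mathsf q}/(\sqrt{\pi\omega}\,t\tilde\sigma)$ times the exponential in (17).

Fix $h$, and let $v=\sqrt{1-\upsilon}\,N'+\tau z/t$, with $N'$ independent and standard normal. The coordinates of $v-(\tau/t)\,b\circ x$ are iid, with density $f_n$, say. Separate the cases of no jump, one jump, and more jumps. With $\iota'=\iota\tau/t$, this gives, for $|y|\le\log n$,
$$\frac{f_n(y)}{\phi(y)}=1-\frac\upsilon2\mathrm{He}_2(y)+\sum_\pm\mathsf p_\pm\big(e^{\pm\iota'y-\iota'^2/2}-1\mp\iota'y\big)+O(n^{-3/4}).$$
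In the Hermite expansion of the right side, the terms of degree two cancel up to $o(n^{-1/2})$. The terms of degree at least four are $O(\upsilon\iota^2\log^4n)=o(n^{-1/2})$. So Facts 1 and 2 apply. The density of $v$ is $\phi(v-b\circ x)\,\mathcal S(v)(1+o_P(1))$, and it is mutually contiguous with $\phi$.

We now evaluate $\Xi$. Put $d=\delta/t=(\tau/t)b+Av/\sqrt n$ and
$$w=b^\top v+R=2b^\top Av+Q_2(v)-2\omega h .$$
Chebyshev's inequality gives, up to $o_P(1)$,
$$\sqrt n\,(\mathsf q/t^2-1)=w-s_n,\qquad v^\top d=\sqrt n(1-c)+b^\top v+Q_1(v),$$
$$z^\top d=\bar x+(1-c)(s_n-\bar x).$$
We have $\varrho=\mathsf q/(t^2(1-\upsilon))$ and $\mathsf e/(ct^2)=c(1-\upsilon)+(v-\tau z/t)^\top d/\sqrt n-\mathsf q/t^2$. The terms involving $s_n$ cancel in both, leaving
$$\sqrt n(\varrho-1)=w-\bar x+o_P(1),\qquad\sqrt n\,\mathsf e/(ct^2)=Q_1(v)-R+o_P(1).$$

Also, $\mathsf x/\sqrt\rho$ equals $v/\sqrt n-d$ up to a vector of norm $o_P(1)$. With $a_2=1-\omega$ and $a_3=b^\top Ab+\operatorname{tr}A^3/n$, this gives
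$$\mathcal J=(1-2a_2+a_3)(1-a_3)+(a_2-a_3)^2+o_P(1)=\omega^2+o_P(1).$$
Thus $\Xi=\Xi_0(v)+o_P(1)$, where
$$\Xi_0=2\omega\sqrt{\omega/2}\ \phi_{\nu^2}(R-Q_1(v))\,e^{(w-\bar x)^2/4}.$$
Since $\Xi\ge0$ and $\Xi_0$ is tight, $\mathbb E[\Xi\mid v]\ge\Xi_0-o_P(1)$. By contiguity, this also holds under $v\sim\mathcal N(0,I)$.

Now $|dR/dh|=2\omega$. So, given $x$, the density of $(v,R)$ relative to $\mathbb Q$ is at least
$$\sqrt{\omega/2}\ \frac{\phi(v-b\circ x)}{\phi(v)}\,\exp\Big(\frac{(b^\top(v-b\circ x)+R)^2}4\Big)\,\mathcal S(v)-o_{\mathbb Q}(1).$$
Completing the square gives
$$\phi(v)\,e^{(b^\top v+R)^2/4}=\sqrt{2/\varsigma}\ e^{R^2/(2\varsigma)}\,\phi_{\Omega(0)}(v-Rb/\varsigma).$$
Averaging over $x\sim\mathcal N(0,\operatorname{diag}k)$ turns $\Omega(0)$ into $\Omega(k)$, which yields $\mathsf L$. ∎

### A.7 Proof of Theorem 2.1

Fix integers $m\le m'$. For $0<t\le4$, let $\mathbf t$ have its first $m$ entries equal to $t$ and its next $m'-m$ entries equal to $3$. Define
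$$\Delta_n(t)=\mathsf E(\mathbf t)-\mathbb Ef(\delta^\circ[k(\mathbf t)]).$$
By (15) and Lemma A.6,
$$\limsup_n|\Delta_n(t)|\le C/\sqrt{m'}\qquad\text{for }t\in[3,4].\tag{18}$$
By (14) and (2),
$$\limsup_n\big|\mathbb Ef(\hat\delta)-\mathbb Ef(\delta^\circ)-\Delta_n(1/m)\big|\le C/\sqrt m.\tag{19}$$

A vector with law $\mathcal N(0,\Omega(k(\mathbf t)))$ is the sum of a vector with law $\mathcal N(0,\Omega(k(0)))$ and an independent $b\circ x$, where $x\sim\mathcal N(0,\operatorname{diag}\mathbf t)$. Condition both terms of $\Delta_n$ on $x_1,\dots,x_m$. This gives
$$\Delta_n(t)=\int_{\mathbb R^m}h_n\,\phi_{tI},$$
where $|h_n|\le2$ and $h_n$ does not depend on $t$.

For any bounded $h$, the function $t\mapsto\int h\,\phi_{tI}$ is analytic on $(0,\infty)$. If it vanishes on $[3,4]$, it also vanishes at $1/m$. By the Hahn–Banach theorem, there are finitely many $t^{(i)}\in[3,4]$ and real $w_i$, depending only on $m$, such that
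$$\Big\|\phi_{I/m}-\sum_iw_i\,\phi_{t^{(i)}I}\Big\|_{L^1(\mathbb R^m)}\le\frac1m .$$
Combining this with (18) and (19),
$$\limsup_n|\mathbb Ef(\hat\delta)-\mathbb Ef(\delta^\circ)|\le\frac C{\sqrt m}+\frac{C\sum_i|w_i|}{\sqrt{m'}} .$$
Let $m'\to\infty$, and then $m\to\infty$. The sequence of test functions was arbitrary, so both (a) and (b) follow. ∎

### A.8 Proof of Theorem 3.1

By Theorem 2.1, we may take $\hat v=(1+H/\sqrt n)V$. Write $N=\Omega^{1/2}N'$ with $N'$ standard normal. The matrix $\Omega-I$ has bounded trace norm, and $\Omega\succeq\nu^4I$. So the law of $N$ is contiguous to $\mathcal N(0,I)$. By Fact 1, so is the law of $Z$.

Expanding (1) shows that $H=O_P(1)$ and that, up to $o_P(1)$,
$$R=Q_1(N')+\nu Z_0+(\varsigma-\omega)g,\qquad a^\top\hat v=a^\top N+R\,a^\top b/\varsigma .$$
Here $R$ is asymptotically Gaussian and independent of $a^\top N$, with variance $(\varsigma-\omega)\varsigma/\omega$. This gives the first limit law. By Fact 2, again up to $o_P(1)$,
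$$T(\hat v)=T(Z)=T(N)+\frac\gamma{2n}\sum_j(N_j^2-1)^2=T(N')+\frac{\gamma p}n .$$
This gives the second.

If the law of $\hat\beta$ merges with its Gaussian-design counterpart, then both limit laws must agree with the Gaussian ones. Taking $a=\mathbf e_1$ shows that $\kappa_4b_1^2\to0$, and the law of $T(\hat v)$ shows that $\gamma\to0$.

Conversely, assume these two conditions. By (2), we may replace $\Omega$ by $\Omega(0)$. Steps 1 and 2 of Lemma A.6 also hold for $k=0$, and $\mathcal S(v)\to1$ in probability. So the representations for $P$ and for the Gaussian design dominate the same $\mathsf L$, and their distance tends to zero. Applying Theorem 2.1 to both designs completes the proof. ∎
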